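\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\Tr}{Tr}

\title{Transmitter Cooperation with Single User Decoding Realizes All Nonnegative Cohesive Games\\ to Within a Constant Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the $K$ transmitters of a Gaussian MIMO multiple access channel split into coalitions and the receiver treats interference as noise, the Nash equilibrium rates define a game in \emph{partition form}. This paper asks which games arise in this way. Every such game is nonnegative and \emph{cohesive}: no partition earns more in total than the grand coalition. We show that, up to a constant depending only on $K$, there is no other restriction. Every game that satisfies these inequalities with slack at least an explicit $\Gamma=\Gamma(K)$ is \emph{exactly} the game of some channel with unique equilibria, under either sum or per-antenna power constraints. Both $\Gamma$ and the number of antennas used are $K^{(2+o(1))K}$. Any statement of this kind needs $K^{(1/2-o(1))K}$ antennas and, for $K\ge3$, some slack. As a consequence, for $K\ge 3$ there are channels on which every merger short of the grand coalition hurts those who merge. Moreover, the realizing channel can always be chosen so that cooperation is \emph{stable} under successive interference cancellation with a fixed decoding order, however unstable it is under single user decoding.
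\end{abstract}

\section{Introduction}
Transmitters (TXs) that belong to different operators will signal jointly only if doing so pays. In a multiple access channel (MAC), the rate of a group of TXs depends on how the remaining TXs are organized, since their organization shapes the interference. Cooperation is therefore described by a \emph{partition form game} (PFG) \cite{Thrall}, which lists a utility for each coalition in each partition. Predictions about such games usually rest on structural properties, such as gains from merging or externalities of one sign. It is thus useful to know what structure the channel itself imposes.

Consider, for example, a designer who is handed a table of rates, one for each coalition in each partition of $K$ operators. The table might say that operators 1 and 2 profit from merging when 3 and 4 are apart, but lose nearly everything by merging when 3 and 4 are together. Could the table have come from a single Gaussian MIMO MAC?

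Several works study cooperation over a MAC with \emph{characteristic form} games, which ignore the partition of the outsiders. Outsiders act as jammers in \cite{La,Mathur}, connections between cores and capacity regions are surveyed in \cite{Madiman}, and secrecy constraints are added in \cite{Chou}. The PFG studied here is due to Yerramalli, Jain and Mitra \cite{YJM}, which is the closest earlier work. For a single user decoding (SUD) receiver (RX), they state that the game is cohesive and super-additive, that externalities can have either sign, and that the core is nonempty in the limits of low and high SNR. They also suggest that SUD sustains cooperation better than successive interference cancellation (SIC).

Paradoxical equilibria are known in related settings. Braess-type effects in wireless games appear in \cite{Perlaza,Dinitz}, and unprofitable mergers are classical in Cournot markets \cite{Salant}. Our question is modeled on two representation theorems for characteristic form games: markets \cite{Shapley} and network flows \cite{Kalai} generate the totally balanced games. We know of no corresponding theorem for TX cooperation. \emph{This paper determines the set of SUD cooperation games up to a boundary layer whose width depends only on the number of TXs.}

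\begin{table}[h]
\centering
\begin{tabular}{|c|l|c|}
\hline
Receiver & Statement & Where \\ \hline\hline
SUD & Every game has margin $0$ (known) & Lemma \ref{l:pot} \\
SUD & Every game with margin $\Gamma$ occurs exactly, with unique equilibria & Theorem \ref{t:main} \\
SIC, fixed order & The realizing channel can be chosen to be stable & Theorem \ref{t:sic} \\
SUD & For $K\ge3$, an arbitrarily small margin is not enough & Proposition \ref{p:margin} \\
SUD & Theorem \ref{t:main} needs $K^{(1/2-o(1))K}$ antennas & Proposition \ref{p:ant} \\ \hline
\end{tabular}
\caption{Results, each valid for sum and for per-antenna power constraints.}
\label{tab}
\end{table}

Say that a game has \emph{margin} $\Gamma$ if, in each partition other than the grand coalition (GC), every coalition earns at least $\Gamma$ and the total is at least $\Gamma$ below the utility of the GC. Table \ref{tab} lists the results. In particular, every homogeneous linear inequality valid for all SUD games follows from nonnegativity and cohesiveness. Super-additivity is not among these inequalities, and Example \ref{ex} refutes it with three TXs and three RX antennas. The general construction uses very many antennas and modes of very different strengths. It describes what the model permits and makes no claim about small arrays or typical channels.

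The proof starts from a channel on which all TXs have proportional channel matrices, so that each partition has many equilibria. The water level of this channel identifies the partition. A small perturbation then selects a prescribed equilibrium for each partition, acting through modes that are unused at all lower water levels. This step borrows from quantum information the idea of dilating a measurement to a projective one (Naimark's theorem, see \cite{Watrous}). A fixed point argument removes the remaining error.

Sections \ref{s:pre} and \ref{s:model} fix the game theoretic notions and the signal model. Section \ref{s:sud} proves the realization theorem for the SUD RX. Section \ref{s:sic} treats the SIC RX and discusses the limits of the theorem, and Section \ref{s:con} concludes.

\section{Cooperative Game Theory - Preliminaries}
\label{s:pre}
Let $\K=\{1,\dots,K\}$ with $K\ge2$. Let $B$ be the number of partitions $T$ of $\K$, and let $E=\sum_T|T|$ be the number of pairs $(S,T)$ with $S\in T$. Then $2B-1\le E\le KB$ and $B=K^{(1+o(1))K}$. A PFG is a vector $w=(w(S;T))\in\mathbb R^E$. We write $w(\K)$ for the utility of the GC and call a partition \emph{proper} if it differs from $\{\K\}$. For $x\in\mathbb R^K$ we put $x(S)=\sum_{k\in S}x_k$.

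\begin{mydef}
A PFG $w$ has \emph{margin} $\Gamma\ge0$ if, for every proper partition $T$,
\[
w(S;T)\ge\Gamma\quad\text{for all }S\in T,\qquad w(\K)-\sum_{S\in T}w(S;T)\ge\Gamma .
\]
It is \emph{cohesive} if the last difference is always nonnegative, and \emph{strictly cohesive} if it is always positive.
\end{mydef}

Thus margin $0$ means nonnegative and cohesive. A PFG is \emph{super-additive} if a merger of some coalitions of a partition, with the others left intact, never lowers the total utility of those who merge.

\subsection{Cores and stability}
A coalition $S\ne\K$ that leaves the GC expects some partition $T_S\ni S$ to form. The core consists of the $x$ with $x(\K)=w(\K)$ and $x(S)\ge w(S;T_S)$ for all such $S$. Four expectations are used in \cite{Hafalir,YJM}. The outsiders maximize their total utility (\emph{r-core}), merge (\emph{m-core}), minimize the utility of $S$ (\emph{c-core}), or stay single (\emph{s-core}). The \emph{least penalty} of a core is the smallest $\epsilon\ge0$ for which it becomes nonempty when each $w(S;T_S)$ is lowered by $\epsilon$.

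\begin{mydef}
A PFG $w$ is \emph{strictly stable} if some $x$ with $x(\K)=w(\K)$ satisfies $x(S)>w(S;T)$ for all proper $T$ and all $S\in T$.
\end{mydef}

All four cores of a strictly stable game are nonempty.

\section{Signal Model}
\label{s:model}
We use the model of \cite{YJM}, with natural logarithms. The RX observes $\sum_kG_k\underline X_k$ in Gaussian noise. We allow any noise covariance $N\succ0$. This is no more general than white noise $N_0I$, since one may replace $G_k$ by $\sqrt{N_0}\,N^{-1/2}G_k$.

A coalition $S$ has channel matrix $H_S=[G_k]_{k\in S}$. It chooses a transmit covariance $Q_S\succeq0$, which is received as $A_S=H_SQ_SH_S^H$. The \emph{sum power} constraint is $\Tr Q_S\le\sum_{k\in S}P_k$. The \emph{per-antenna} constraint bounds each diagonal entry of $Q_S$ by the power of the corresponding antenna.

For a partition $T$ and a profile $Q=(Q_S)_{S\in T}$, let $\Sigma=N+\sum_{S\in T}A_S$. Under SUD, the rate of $S$ is
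\begin{equation}
\log|\Sigma|-\log|\Sigma-A_S|. \label{e:sud}
\end{equation}
Under SIC we use the fixed order $1,\dots,K$. As in \cite{YJM}, a coalition is decoded in the position of its latest member. If $A_{>S}$ is the total received covariance of the coalitions decoded after $S$, the rate of $S$ is
\begin{equation}
\log|N+A_{>S}+A_S|-\log|N+A_{>S}|. \label{e:sic}
\end{equation}
Choosing a Nash equilibrium (NE) for each partition and recording the rates gives a PFG $v$, called a \emph{SUD game} or an \emph{SIC game} of the channel. In both cases $v(\K)$ is the capacity with full cooperation. The SIC game of a channel is unique \cite[Theorem 1]{YJM}.

\section{TX Cooperation Game with Single User Decoding Receiver}
\label{s:sud}

\subsection{Non-cooperative game between TXs}
The following facts are essentially known \cite{Yu,YJM}. We include the short proof.

\begin{lemma}\label{l:pot}
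Under SUD, the NEs of a partition are the feasible profiles that maximize $\Phi=\log|\Sigma|$. If $[G_1\cdots G_K]$ has full column rank, the NE is unique and, for fixed powers, depends continuously on the channel matrices and on $N$. Every SUD game has margin $0$.
\end{lemma}
\begin{IEEEproof}
The rate (\ref{e:sud}) differs from $\Phi$ by a term that does not involve $Q_S$. Hence the NEs are the blockwise maximizers of $\Phi$. These are its global maximizers, because $\Phi$ is concave and differentiable on a product of convex sets.

Strict concavity of $\log|\cdot|$ makes the optimal $\Sigma$ unique. With full column rank, $\Sigma$ determines $Q$. The unique maximizer of a jointly continuous function on a fixed compact set is continuous in the parameters.

Finally, at any profile the rate (\ref{e:sud}) is nonnegative and at most the rate (\ref{e:sic}). The rates (\ref{e:sic}) sum to $\log|\Sigma|-\log|N|$. This is at most $v(\K)$, since the GC can use the block diagonal covariance with blocks $Q_S$.
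\end{IEEEproof}

A merger enlarges the strategy set of those who merge, but under SUD it also provokes a response from the outsiders. The response can dominate.

\begin{example}\label{ex}
Let $e_1,e_2,e_3$ be the coordinate vectors of $\mathbb C^3$. Take $G_1=e_1$, $G_2=e_2$, $G_3=[e_1\ e_3]$, noise $N_0I$, and sum power constraints with $(P_1,P_2,P_3)=(4,1,4)$.

When all TXs are single, TXs 1 and 2 use full power, and TX 3 water-fills all of its power into $e_3$. TXs 1 and 2 together earn $\log\frac{(N_0+4)(N_0+1)}{N_0^2}$.

After they merge, the total received power is still at most $9$, so $\Phi$ is maximized when $A_{\{1,2\}}+A_{\{3\}}=3I$. The only feasible solution is $A_{\{1,2\}}=\mathrm{diag}(2,3,0)$, $A_{\{3\}}=\mathrm{diag}(1,0,3)$. The merged coalition earns $\log\frac{(N_0+3)^2}{N_0(N_0+1)}$. It has lost
\[
\log\Big(1+\frac{4}{N_0(N_0+3)^2}\Big),
\]
which is positive at every SNR and unbounded as $N_0\to0$.
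\end{example}

So the super-additivity part of \cite[Proposition 5]{YJM} does not hold. We now show how far the failure of structure goes.

\subsection{A channel with many equilibria}
Fix one of the two power constraints, and put
\begin{equation}
\begin{gathered}
g=E(E-B+1),\qquad \bar c=10K^2,\qquad L=2\bar c-1,\qquad n=(L+1)g,\\
M=(K+1)n,\qquad \gamma=n\log(11K^2),\qquad \Gamma=(K+1)\gamma .
\end{gathered}\label{e:const}
\end{equation}
To each PFG $y$ with margin $0$ we attach a \emph{base channel} with $n$ antennas at every node. All objects below depend continuously on $y$.

\subsubsection{Weights}
Let $a_K=2K$. Choose $a_1,\dots,a_{K-1}\in(1,1+1/K)$, independently of $y$, so that the numbers $n\sum_{S\in T}a(S)^2$ are distinct for distinct partitions $T$. A generic choice works. Indeed, the products $a_ia_j$ with $i<j\le K$ are linearly independent polynomials in $a_1,\dots,a_{K-1}$, and $a_ia_j$ occurs in the sum exactly when $i$ and $j$ share a coalition.

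List these numbers as $p_1<\dots<p_B$, with partitions $T_1,\dots,T_B$. Then $T_B=\{\K\}$. Since $a(\K)<3K$, we have $n<p_b<9K^2n$.

\subsubsection{Intervals}
For each $T$, lay intervals $J(S,T)$ of lengths $y(S;T)$ end to end from $0$, in a fixed order of the coalitions $S\in T$. By cohesiveness they lie in $[0,y(\K)]$. Sort all $E$ right endpoints as $t_1\le\dots\le t_E=y(\K)$, and put $t_0=0$.

Let $\ell_j=t_j-t_{j-1}$, and let $\ell_j(S,T)$ be the length of $[t_{j-1},t_j]\cap J(S,T)$. Then $\ell_j(S,T)\in\{0,\ell_j\}$. For given $j$ and $T$, it is positive for at most one $S$. Moreover,
\begin{equation}
\sum_j\ell_j(S,T)=y(S;T),\qquad\sum_j\ell_j=y(\K). \label{e:len}
\end{equation}

\subsubsection{Noise}
Call the $n$ coordinates at the RX \emph{modes}, and split them into groups $0,\dots,L$ of size $g$. The noise covariance $N$ is diagonal, with the following entries.
\begin{itemize}
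\item Group $0$ contains $E$ \emph{signal modes}. Signal mode $j$ has noise $\nu_j=e^{-\ell_j}\le1$.
\item The rest of group $0$ consists of \emph{control modes}. For each $j\le E$ and $b\le B$, there are $|T_b|-1$ control modes of \emph{level} $b$ attached to signal mode $j$. They have noise $c_{b-1}$, defined below.
\item All modes of groups $1,\dots,L$ have noise $1$.
\end{itemize}
Let $m_b$ be the number of modes that are not control modes of level greater than $b$. Put $p_0=\sum_j(1-\nu_j)<p_1$, and define
\[
c_0=1,\qquad c_b=c_{b-1}+\frac{p_b-p_{b-1}}{m_b},\qquad D_b=(c_bI-N)^+ ,
\]
where $(\cdot)^+$ replaces negative entries by zero. The $c_b$ increase strictly. So for $b\ge1$ the diagonal of $D_b$ vanishes exactly on the control modes of level greater than $b$, and induction gives $\Tr D_b=p_b$.

Thus $D_b$ is the water-filling solution with power $p_b$. It is the unique maximizer of $\log|N+A|$ over $A\succeq0$ with $\Tr A\le p_b$. From $Lg(c_b-1)\le p_b$ we also get $c_b\le9K^2+2\le\bar c$.

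\subsubsection{Channel matrices and powers}
Let $U=F_{L+1}\otimes F_g$, where $F_m$ is the unitary Fourier matrix of order $m$. TX $k$ has channel matrix $\sqrt{a_k}\,U$. Its power is $a_k$ per antenna, or $P_k=na_k$ under the sum power constraint. Write $H_S^0=[\sqrt{a_k}\,U]_{k\in S}$, so that $H_S^0(H_S^0)^H=a(S)I$. For $A\succeq0$, the covariance
\[
Q_S[A]=a(S)^{-2}(H^0_S)^HAH^0_S
\]
is received as $A$. We shall use the following test.

\smallskip
\noindent(F) \emph{If $A\succeq0$ is block diagonal with respect to the $L+1$ groups, the sum of its blocks is diagonal, and $\Tr A=na(S)^2$, then $Q_S[A]$ is feasible under both power constraints.}
\smallskip

To see this, write a column of $U$ as $f\otimes f'$. The corresponding diagonal entry of $U^HAU$ is $(L+1)^{-1}f'^H(\text{sum of the blocks})f'=\Tr A/n=a(S)^2$. Hence each antenna of TX $k$ uses power $a_k$.

\subsubsection{A target for each partition}
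Let $V_{j,b}$ be the span of signal mode $j$ and its control modes of level $b$. It has dimension $|T_b|$. Put $V_b=\bigoplus_jV_{j,b}$. For $S\in T_b$ define
\[
q_{j,S}=\frac{e^{\ell_j(S,T_b)}}{\sum_{S'\in T_b}e^{\ell_j(S',T_b)}} .
\]
Let $(u_{j,S})_{S\in T_b}$ be a real orthonormal basis of $V_{j,b}$ in which the squared coordinate of $u_{j,S}$ on signal mode $j$ is $q_{j,S}$. For a continuous choice, list the signal mode first and take the columns of the reflection $I-2zz^T/z^Tz$, where $z=e_1+(\sqrt{q_{j,S}})_S$. Its first row is $-(\sqrt{q_{j,S}})_S$. The index $b$ is suppressed in $q_{j,S}$ and $u_{j,S}$.

The projections $\hat\Pi_S=\sum_ju_{j,S}u_{j,S}^T$ sum to the identity of $V_b$. Below, the \emph{restriction} of a matrix to a set of modes is its principal submatrix.

\begin{lemma}\label{l:base}
On the base channel, a feasible profile is a SUD NE for $T_b$ if and only if $\sum_SA_S=D_b$. In that case $Q_S=Q_S[A_S]$ for all $S\in T_b$. There is such an NE $\hat Q$, continuous in $y$, whose received covariances $\hat A_S$ restrict to $D_b^{1/2}\hat\Pi_SD_b^{1/2}$ on $V_b$.
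\end{lemma}
\begin{IEEEproof}
We first build $\hat Q$. Let $D$ be the restriction of $D_b$ to group $0$, and let $\Omega$ project onto the modes of group $0$ outside $V_b$. Put
\[
X_S=D^{1/2}\big(\hat\Pi_S+\Omega/|T_b|\big)D^{1/2},\qquad \beta_S=\frac{na(S)^2-\Tr X_S}{g}.
\]
Then $\sum_SX_S=D$ and $0\preceq X_S\preceq\bar cI$. Let $O_S$ be the off-diagonal part of $X_S$. Both $X_S$ and its diagonal part lie between $0$ and $\bar cI$, so $\|O_S\|\le\bar c$. Also $\beta_S\ge n/g-\bar c=\bar c$.

Let $\hat A_S$ be block diagonal, with block $X_S$ on group $0$ and block $(\beta_SI-O_S)/L\succeq0$ on each other group. Its blocks have a diagonal sum and its trace is $na(S)^2$. By (F), $\hat Q_S=Q_S[\hat A_S]$ is feasible. Since $\sum_SO_S=0$ and $\sum_S\beta_S=(p_b-\Tr D)/g=L(c_b-1)$, we have $\sum_S\hat A_S=D_b$.

Now take any feasible profile. The matrix $W_S=(H^0_S)^HH^0_S/a(S)$ is an orthogonal projection, so
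\begin{equation}
\Tr A_S=a(S)\Tr(W_SQ_S)\le a(S)\Tr Q_S\le na(S)^2. \label{e:tr}
\end{equation}
Hence $\Tr\sum_SA_S\le p_b$ and $\Phi\le\log|N+D_b|$, with equality exactly when $\sum_SA_S=D_b$. The profile $\hat Q$ attains equality, so Lemma \ref{l:pot} gives the first claim. At an NE, (\ref{e:tr}) is tight for every $S$. This forces $Q_S=W_SQ_SW_S=Q_S[A_S]$.
\end{IEEEproof}

\subsection{Selecting an equilibrium for every partition}
We need one perturbation of the channel that favors the target in all $B$ partitions. For $k\in S\in T_b$, define the $n\times n$ matrix
\begin{equation}
Z_k^{(b)}=\sum_{j=1}^E\frac{1}{q_{j,S}}\,D_b^{-1/2}u_{j,S}u_{j,S}^TD_b^{-1/2}\succeq0, \label{e:Z}
\end{equation}
where $D_b$ is inverted on its support. The factor $1/q_{j,S}$ makes the diagonal entry on signal mode $j$ equal to $1/(c_b-\nu_j)$ \emph{for every} $k$. So (\ref{e:Z}) favors nobody as long as the control modes of level $b$ are unused.

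For a constant $\kappa\ge1$, put
\[
Z_k=\sum_{b=1}^B\kappa^bZ^{(b)}_k,\qquad Z_S=\sum_{k\in S}\frac{a_k}{a(S)}Z_k,\qquad \Psi(A)=\sum_{S\in T}\Tr(Z_SA_S).
\]
Fix a compact set $\Y$ of games with margin $0$.

\begin{lemma}\label{l:sel}
There is a $\kappa$ with the following property. For every $y\in\Y$, every $b$, and every SUD NE of the base channel for $T_b$ with $\Psi(A)\ge\Psi(\hat A)$, the rate of each $S\in T_b$ is within $n\log\bar c$ of $y(S;T_b)$.
\end{lemma}
\begin{IEEEproof}
For $b=B$, the rate is $\log|N+D_B|-\log|N|$. Signal mode $j$ contributes $\ell_j+\log c_B$, and each other mode contributes a number in $[0,\log\bar c]$. The claim follows from (\ref{e:len}). Assume now that $b<B$, so that $|T_b|\ge2$.

\emph{Step 1: level $b$ decides.} Write $\Psi=\sum_i\kappa^i\Psi_i$, where $\Psi_i$ is formed from the matrices $Z_k^{(i)}$.

Let $i>b$. Since $0\preceq A_S\preceq D_b$, the matrix $A_S$ vanishes in all rows and columns of control modes of level $i$. On the remaining modes, $Z^{(i)}_k$ is a diagonal matrix that does not depend on $k$. Therefore
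\[
\Psi_i(A)=\sum_j\frac{c_b-\nu_j}{c_i-\nu_j}=\Psi_i(\hat A).
\]

For $i<b$, both $\Psi_i(A)$ and $\Psi_i(\hat A)$ lie in $[0,\Lambda]$, where $\Lambda=p_B\max_{y\in\Y,k,i}\|Z_k^{(i)}\|$. This constant is finite by compactness and does not depend on $\kappa$. The hypothesis now gives
\begin{equation}
\Psi_b(\hat A)-\Psi_b(A)\le B\Lambda/\kappa. \label{e:def}
\end{equation}

\emph{Step 2: the NE is close to the target on $V_b$.} Let $\Pi_S$ be the restriction of $D_b^{-1/2}A_SD_b^{-1/2}$ to $V_b$. These matrices are positive semidefinite and sum to the identity. All members of $S\in T_b$ have the same $Z_k^{(b)}$. Thus
\[
\Psi_b(\hat A)-\Psi_b(A)=\sum_{j,S}\frac{1-u_{j,S}^T\Pi_Su_{j,S}}{q_{j,S}}\ \ge\ \sum_{j,S}\big(1-u_{j,S}^T\Pi_Su_{j,S}\big).
\]
Fix $S$, and let $u=u_{j,S'}$. The vector $(\Pi_S-\hat\Pi_S)u$ equals $-(I-\Pi_S)u$ if $S'=S$, and $\Pi_Su$ otherwise. In both cases it is $\pm Xu$ with $0\preceq X\preceq I-\Pi_{S'}\preceq I$. Its squared norm is therefore at most $u^TXu\le1-u^T\Pi_{S'}u$. Summing over the orthonormal basis $(u_{j,S'})_{j,S'}$ and using (\ref{e:def}), we obtain
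\[
\|\Pi_S-\hat\Pi_S\|_F^2\le B\Lambda/\kappa .
\]

Let $R=N+D_b-A_S$ and $\hat R=N+D_b-\hat A_S$, and let $R_0,\hat R_0$ be their restrictions to the signal modes. Then $\|R_0-\hat R_0\|\le\bar c\sqrt{B\Lambda/\kappa}$. Also $\hat R_0\succeq\nu I$, where $\nu=\min_{y\in\Y}e^{-y(\K)}>0$. Choose $\kappa$ so that $\bar c\sqrt{B\Lambda/\kappa}\le\nu/2$. Then $\frac12\hat R_0\preceq R_0\preceq2\hat R_0$, and so
\begin{equation}
\big|\log|R_0|-\log|\hat R_0|\big|\le E\log2. \label{e:a}
\end{equation}

\emph{Step 3: the signal modes.} The matrix $\hat R_0/c_b$ is diagonal, with entries $\rho_j=1-q_{j,S}+q_{j,S}\nu_j/c_b$. Writing $\ell=\ell_j(S,T_b)$, we claim that
\[
\tfrac12e^{-\ell}\le\rho_j\le Ke^{-\ell}.
\]
The lower bound holds because $|T_b|\ge2$ gives $1-q_{j,S}\ge1/(e^\ell+1)$. The upper bound is trivial if $\ell=0$. If $\ell>0$, then $\nu_j=e^{-\ell}$ and $\ell_j(S',T_b)=0$ for $S'\ne S$. So $1-q_{j,S}\le(K-1)e^{-\ell}$, which proves the claim. By (\ref{e:len}),
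\begin{equation}
\big|E\log c_b-\log|\hat R_0|-y(S;T_b)\big|\le E\log K. \label{e:b}
\end{equation}

\emph{Step 4: the other modes.} We have $N\preceq R\preceq N+D_b$, and Schur complements preserve this order. So the Schur complement of $R_0$ in $R$ lies between the restrictions of $N$ and $N+D_b$ to the other $n-E$ modes. These restrictions are diagonal, with entries in $[1,\bar c]$. Hence the rate of $S$ is
\[
\log|N+D_b|-\log|R|=E\log c_b-\log|R_0|+\theta,\qquad0\le\theta\le(n-E)\log\bar c .
\]
Combining this with (\ref{e:a}), (\ref{e:b}) and $2K\le\bar c$ proves the lemma.
\end{IEEEproof}

Fix this $\kappa$. For $\delta\ge0$, let $\mathcal C(y,\delta)$ be the MAC with $M=n+Kn$ RX antennas, the powers chosen above, noise covariance $\mathrm{diag}(N,I_{Kn})$, and channel matrices
\begin{equation}
G_k=\begin{bmatrix}\sqrt{a_k}\,(I+\delta Z_k)U\\ \delta\,e_k\otimes I_n\end{bmatrix}, \label{e:chan}
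\end{equation}
where $e_k$ is the $k$th coordinate vector of $\mathbb C^K$. For $\delta=0$, the added antennas receive only noise, and the rates are those of the base channel. For $\delta>0$, the lower block of $[G_1\cdots G_K]$ is $\delta I_{Kn}$. By Lemma \ref{l:pot}, every partition then has a unique SUD NE, and the SUD game $v_{y,\delta}$ is continuous in $y$.

\begin{lemma}\label{l:approx}
For all sufficiently small $\delta>0$, we have $\|v_{y,\delta}-y\|_\infty\le\gamma$ for every $y\in\Y$.
\end{lemma}
\begin{IEEEproof}
Fix $T_b$. Write $\Phi(Q;y,\delta)$ for $\log|\Sigma|$ on $\mathcal C(y,\delta)$, and $\Phi'(Q;y)$ for its derivative in $\delta$ at $0$. Both $\Phi$ and $\partial\Phi/\partial\delta$ are jointly continuous in $(Q,y,\delta)$.

We first evaluate $\Phi'$ at an NE of the base channel. There $Q_S=Q_S[A_S]$ by Lemma \ref{l:base}. With this covariance, the contribution of $S$ to the upper left $n\times n$ block of $\Sigma$ is $(I+\delta Z_S)A_S(I+\delta Z_S)$. At $\delta=0$ the matrix $\Sigma$ is block diagonal, and its lower right block has derivative zero. Also $(N+D_b)^{-1}A_S=A_S/c_b$, because $0\preceq A_S\preceq D_b$. Hence
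\begin{equation}
\Phi'(Q;y)=\sum_S\Tr\big[(N+D_b)^{-1}(Z_SA_S+A_SZ_S)\big]=\frac2{c_b}\Psi(A). \label{e:der}
\end{equation}

Suppose that the lemma fails. By compactness, there are a pair $S\in T_b$, numbers $\delta_m\downarrow0$, games $y_m\to y$ in $\Y$, and NEs $Q^m\to Q$ of $\mathcal C(y_m,\delta_m)$ at which the rate of $S$ differs from $y_m(S;T_b)$ by more than $\gamma$. Since $Q^m$ maximizes $\Phi(\cdot\,;y_m,\delta_m)$, the mean value theorem gives
\begin{align*}
0&\le\Phi(Q^m;y_m,\delta_m)-\Phi(\hat Q(y_m);y_m,\delta_m)\\
&=\big[\Phi(Q^m;y_m,0)-\Phi(\hat Q(y_m);y_m,0)\big]+\delta_m\big[\Phi'(Q;y)-\Phi'(\hat Q(y);y)+o(1)\big].
\end{align*}
The first bracket is nonpositive, because $\hat Q(y_m)$ is an NE of the base channel. It must therefore tend to $0$, so $Q$ is an NE of the base channel of $y$. The second bracket must be nonnegative, so $\Psi(A)\ge\Psi(\hat A)$ by (\ref{e:der}). By Lemma \ref{l:sel}, the rate of $S$ at $Q$ is within $n\log\bar c<\gamma$ of $y(S;T_b)$. This contradicts the continuity of the rates.
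\end{IEEEproof}

\subsection{TX cooperation - Properties}

\begin{thm}\label{t:main}
Let $K\ge2$, fix either the sum or the per-antenna power constraint, and let $n,M,\Gamma$ be as in (\ref{e:const}). Every PFG $w$ with margin $\Gamma$ is the SUD game of a MAC with $n$ antennas at each TX and $M$ antennas at the RX, on which every partition has a unique SUD NE.
\end{thm}
\begin{IEEEproof}
Let $\Y=\{y:\|y-w\|_\infty\le\gamma\}$. A partition has at most $K$ coalitions and $\Gamma=(K+1)\gamma$, so every $y\in\Y$ has margin $0$. Take any $\delta>0$ small enough for Lemma \ref{l:approx}. The map $y\mapsto w+y-v_{y,\delta}$ is continuous and sends the cube $\Y$ into itself. By Brouwer's theorem it has a fixed point $y$, at which $v_{y,\delta}=w$.
\end{IEEEproof}

All corollaries below hold for either power constraint.

\begin{cor}
Every nonnegative cohesive PFG is within $(K+1)\Gamma$ of a SUD game in each coordinate. Hence the closure of the set of positive multiples of SUD games is exactly the set of nonnegative cohesive games.
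\end{cor}
\begin{IEEEproof}
Adding $(K+1)\Gamma$ to $w(\K)$ and $\Gamma$ to all other coordinates gives a game with margin $\Gamma$. For the second claim, apply the first to $\lambda w$, divide by $\lambda$, and let $\lambda\to\infty$. The reverse inclusion is in Lemma \ref{l:pot}.
\end{IEEEproof}

\begin{cor}
For every strictly cohesive PFG $w$, there are $\lambda,\eta>0$ such that $\lambda w(S;T)+\eta|S|$ is a SUD game.
\end{cor}
\begin{IEEEproof}
The term $\eta|S|$ does not affect the differences $w(\K)-\sum_Sw(S;T)$. Choose $\lambda$ to make these at least $\Gamma$. Then choose $\eta$ to make all utilities at least $\Gamma$.
\end{IEEEproof}

This change of scale and origin maps each of the four cores by $x_k\mapsto\lambda x_k+\eta$. So any configuration of cores that occurs in a strictly cohesive game also occurs, up to this map, on a MAC.

\begin{cor}\label{c:merge}
For $K\ge3$, there is a MAC on which, under SUD, every merger that does not produce the GC strictly lowers the total rate of the merging coalitions and strictly raises the rate of every other coalition.
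\end{cor}
\begin{IEEEproof}
Take $w(\K)=2K^2\Gamma$ and $w(S;T)=(2K-|T|)\Gamma$ for proper $T$. This game has margin $\Gamma$. Two or more coalitions earn at least $2K\Gamma$ before merging and at most $(2K-2)\Gamma$ afterwards. The others gain because $|T|$ decreases.
\end{IEEEproof}

\emph{Discussion:} These effects do not depend on a choice among equilibria, and they are not confined to a null set of channels. The realizing channel has full column rank. By Lemma \ref{l:pot}, strict inequalities such as those of Corollary \ref{c:merge} persist on an open set of channel matrices.

\section{TX Cooperation Game with Successive Interference Cancelling Receiver}
\label{s:sic}

\subsection{TX cooperation - Stability}
We now put an SIC RX on the same channels. The large weight $a_K$ was chosen for this purpose. Write $a=a(\K)$ and $\mu=na/c_B$. Note that $a_K>2a/3$, and that $\mu$ is continuous in $y$.

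\begin{lemma}\label{l:sic}
On the base channel, let $T$ be proper. At every SIC NE, the rates of the coalitions $S\in T$ satisfy
\begin{equation}
v(S;T)<\mu\,a(S)\ \text{ if }K\notin S,\qquad v(\K)-v(S;T)>\mu\,a(\K\setminus S)\ \text{ if }K\in S. \label{e:stab}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $D(p)=(c(p)I-N)^+$ be the water-filling solution with trace $p$, and let $C(p)=\log|N+D(p)|-\log|N|$. The function $C$ is concave, with $C'(p)=1/c(p)$ for $p>0$. The function $pC'(p)=\sum_i(1-N_{ii}/c(p))^+$ is nondecreasing. We have $v(\K)=C(na^2)$ and $\mu=naC'(na^2)$.

Let $\tau$ be the sum of $a(S')^2$ over the coalitions $S'$ decoded after $S$. We show by backward induction along the decoding order that $A_{>S}=D(n\tau)$ and
\[
v(S;T)=C\big(n\tau+na(S)^2\big)-C(n\tau).
\]
The first identity is trivial for the coalition decoded last. Given it, (\ref{e:tr}) shows that $S$ cannot exceed the displayed rate. It attains this rate exactly when $A_S=D(n\tau+na(S)^2)-D(n\tau)$. This matrix is diagonal, positive semidefinite and of trace $na(S)^2$, so it is achievable by (F). This completes the induction.

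If $K\notin S$, put $s=a(S)<a/3$. The coalition containing TX $K$ is decoded later, so $4a^2/9<\tau\le a^2$. Then
\[
v(S;T)\le ns^2C'(n\tau)\le ns^2\,\frac{a^2}{\tau}\,C'(na^2)<\tfrac34\,\mu s .
\]
If $K\in S$, then $\tau=0$. With $s=a(\K\setminus S)\in(0,a/3)$, concavity gives
\[
v(\K)-v(S;T)=C(na^2)-C\big(n(a-s)^2\big)\ge ns(2a-s)C'(na^2)>\mu s .
\]
\end{IEEEproof}

\begin{thm}\label{t:sic}
The MAC in Theorem \ref{t:main} can be chosen so that its SIC game with the fixed order $1,\dots,K$ is strictly stable.
\end{thm}
\begin{IEEEproof}
We claim that, for all sufficiently small $\delta$, (\ref{e:stab}) holds at every SIC NE of every proper partition on $\mathcal C(y,\delta)$, for all $y\in\Y$. Otherwise, take a convergent sequence of violations with $\delta\to0$ and a fixed pair $(S,T)$. The strategy sets are fixed and compact, and the rates are jointly continuous. So $v(\K)$ converges, and the limit profile is an SIC NE of a base channel. It violates (\ref{e:stab}), contrary to Lemma \ref{l:sic}.

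Use such a $\delta$ in the proof of Theorem \ref{t:main}. Give $x_k=\mu a_k$ to each TX $k<K$, and give the remainder of $v(\K)$ to TX $K$. Then (\ref{e:stab}) says that $x(S)>v(S;T)$ for all proper $T$ and $S\in T$.
\end{IEEEproof}

\subsection{Discussion}

\subsubsection{Comparing the two receivers}
At a fixed profile, SUD gives every coalition at most its SIC rate. One might therefore expect SUD to deter defection better, as suggested in \cite[Section V-C]{YJM}. However, the two receivers lead to different equilibria, and the comparison can go the other way.

\begin{cor}\label{c:rx}
Let $K\ge3$ and $V>2K\Gamma$. For each of the following properties, there is a MAC with $v(\K)=V$ whose SIC game is strictly stable and whose SUD game has that property:
\begin{enumerate}
\item[(a)] all four cores are empty;
\item[(b)] the least penalties of the r-core and the m-core are at least $(1-1/K)V-(K+1)\Gamma$.
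\end{enumerate}
\end{cor}
\begin{IEEEproof}
We specify games with margin $\Gamma$ and apply Theorem \ref{t:sic}. Put $w(\K)=V$, and let all utilities not mentioned below equal $\Gamma$. Write $T^k=\{\{k\},\K\setminus\{k\}\}$.

(a) Let $w(\K\setminus\{k\};T^k)=V-2\Gamma$ for each $k$. The coalition $\K\setminus\{k\}$ belongs to no other partition. So a point of any core has $x_k\le2\Gamma$ for all $k$, which contradicts $x(\K)=V$.

(b) Let $w(\{k\};T^k)=V-(K+1)\Gamma$ and $w(\K\setminus\{k\};T^k)=K\Gamma$. If the outsiders of $\{k\}$ do not merge, they earn at most $(K-1)\Gamma$ in total. Hence $\{k\}$ expects $T^k$ in both cores. Every allocation has $x_k\le V/K$ for some $k$, and the bound follows.
\end{IEEEproof}

In any game with margin $0$, the equal split is stable under the penalty $(1-1/K)w(\K)$. So (b) is the worst possible case, up to an additive constant. The corollary concerns a finite noise level, and not the limits $N_0\to0$ and $N_0\to\infty$ on a fixed channel that are studied in \cite{YJM}.

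\subsubsection{Need for a margin}
A channel of small capacity cannot carry strong externalities.

\begin{prop}\label{p:margin}
Every SUD game satisfies $v(S;T)\ge e^{-v(\K)}v(S;T')$ whenever $S\in T\cap T'$. Hence, for $K\ge3$, some games with a positive margin are not SUD games of any MAC.
\end{prop}
\begin{IEEEproof}
Assume that $N=I$. Let $R\succeq I$ be the covariance of the noise and interference seen by $S$ at the NE for $T$. Then $R\preceq|R|\,I\preceq e^{v(\K)}I$. Let $A$ be the received covariance of $S$ at the NE for $T'$. Since $S$ could also use $A$ in $T$,
\[
v(S;T)\ge\log\big|I+e^{-v(\K)}A\big|\ge e^{-v(\K)}\log|I+A|\ge e^{-v(\K)}v(S;T').
\]
For the second claim, let $0<\eta<\min(e^{-2},1/K)$. Give utility $2$ to the GC, utility $1$ to $\{1\}$ in the partition into singletons, and utility $\eta$ to all other pairs. This game has margin $\eta$ and violates the inequality for $S=\{1\}$.
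\end{IEEEproof}

\subsubsection{Number of antennas}
The numbers $n$, $M$ and $\Gamma$ in (\ref{e:const}) are all $K^{(2+o(1))K}$. For the antennas, only the constant in the exponent can be improved.

\begin{prop}\label{p:ant}
Consider the MACs with at most $m$ antennas at each node and with a unique SUD game. If their games contain a nonempty open subset of $\mathbb R^E$, then $2Km^2+K\ge E$. In particular, $m\ge K^{(1/2-o(1))K}$.
\end{prop}
\begin{IEEEproof}
Whiten the noise and absorb any per-antenna powers into the channel matrices. For each of the finitely many antenna configurations, a channel then has at most $2Km^2+K$ real parameters. Feasibility and maximality of $|\Sigma|$ are first-order conditions over the reals, and $e^{v(S;T)}$ is a ratio of determinants. By the Tarski--Seidenberg theorem, the map from channels with a unique game to $(e^{v(S;T)})\in\mathbb R^E$ is semialgebraic. A semialgebraic map does not increase dimension \cite[Section 2.8]{BCR}.
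\end{IEEEproof}

\section{Conclusions}
\label{s:con}
With enough antennas, the SUD cooperation games of Gaussian MIMO MACs fill the cone of nonnegative cohesive games, apart from a boundary layer whose width depends only on $K$. Every game outside this layer is realized exactly, with unique equilibria, on a channel where fixed-order SIC makes cooperation stable. Structural results for SUD that go beyond cohesiveness at large rates must therefore use further information, such as the number of antennas or the conditioning of the channel. We have not determined which games inside the boundary layer occur, or the smallest margin for which Theorem \ref{t:main} holds.

\end{document}
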